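# Sharp Approximation Thresholds for Thresholded Regression and Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Nonconvex penalized least squares is often analysed through its global minimizer, which is NP-hard to compute. We determine how closely the minimum can be approached in polynomial time, for an arbitrary response, in terms of the collinearity of the design. Suppose that every set of at most $Ck$ standardized covariates has smallest singular value at least $c\in(0,1)$, where $k$ is the target model size and $C$ is a sufficiently large constant. Assuming $\mathrm P\ne\mathrm{NP}$, and leaving boundary values undecided, we find three sharp thresholds. The best approximation factor for the hard-thresholding and $L_0$ criteria over models of size at most $k$ is $1/c$. The best guaranteed fraction of the optimal $R^2$ with $k$ covariates is $c^2$. A factor $A\ge1$ in the residual sum of squares and a factor $B>1$ in the model size are jointly attainable when $AB>c^{-2}$, and not when $AB<c^{-2}$. For designs with condition number at most $\kappa$, matching the best $k$-variable fit with $Bk$ covariates is NP-hard whenever $1\le B<\kappa/27$. This proves the condition number conjecture of Axiotis and Sviridenko under $\mathrm P\neq\mathrm{NP}$.

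## 1. Introduction

Best subset regression and its penalized forms are the benchmark for sparse modeling. Their combinatorial cost has led to convex substitutes such as the Lasso (Tibshirani, 1996), and to continuous nonconvex ones such as SCAD (Fan and Li, 2001) and the minimax concave penalty, or MCP (Zhang, 2010). Zheng, Fan and Lv (2014) studied the hard-thresholding and $L_0$ penalties under the common name of thresholded regression. They proved oracle inequalities for the global minimizer under a lower bound $c$ on sparse singular values, the robust spark condition. They linked the difficulty of the optimization to the maximum concavity of the penalty, and cautioned that their algorithm may miss the global minimizer.

Without a restriction on the design, sparse regression is hard to solve and to approximate (Natarajan, 1995; Zhang, Wainwright and Jordan, 2014; Foster, Karloff and Thaler, 2015). With a sparse eigenvalue bound $c^2$, several guarantees are available. Forward selection attains a fraction $1-e^{-c^2}$ of the optimal $R^2$ (Das and Kempe, 2011). Greedy selection comes within $\epsilon$ of the best $k$-variable fit using $O\{c^{-2}k\log(1/\epsilon)\}$ covariates (Shalev-Shwartz, Srebro and Zhang, 2010).

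Axiotis and Sviridenko (2021) obtained such a fit with $O(\kappa k)$ covariates, where $\kappa$ is a restricted condition number. They conjectured that no polynomial-time method lowers the exponent of $\kappa$. Lin, Mirrokni and Woodruff (2026) ruled out $O(\kappa^{1-\epsilon}k)$ covariates under a randomized exact-volume version of the Small-Set Expansion Hypothesis.

Two questions remain. What is the best guarantee that an efficient method can give at a stated level of collinearity? Does the obstruction follow from $\mathrm P\ne\mathrm{NP}$ alone? We answer both for worst-case responses, when the singular value bound holds up to a large constant multiple of the model size.

Our first contribution is a deterministic algorithm that averages hard-thresholded gradient steps and then rounds the average. It attains any fraction below $c^2$ of the optimal $R^2$. It matches the best $k$-variable fit with $(1+\epsilon)k/c^2$ covariates. It also approximates the thresholded regression criterion within any factor above $1/c$.

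Our second contribution is that improving on any of these constants is NP-hard, even when all singular values of the standardized design are at least $c$. The same reduction gives a lower bound linear in $\kappa$ with no expansion hypothesis. For these full-rank designs it also quantifies the role of concavity: the optimal factor for the MCP with maximum concavity $a\in(c^2,1]$ is $\sqrt a/c$.

Section 2 sets up the optimization problems, and Section 3 states the results. Section 4 describes the algorithm, and Section 5 tabulates the thresholds. All proofs are in the appendices.

## 2. Thresholded regression

Let $y\in\mathbb R^n$ be a response and $X$ an $n\times p$ design whose columns have $L_2$-norm $n^{1/2}$. The Gram matrix $G=n^{-1}X^TX$ then has unit diagonal. We assume no model for $y$. Write
$$
L(\beta)=n^{-1}\|y-X\beta\|_2^2,\qquad L_k=\min_{\|\beta\|_0\le k}L(\beta),
$$
$$
R^2(\beta)=1-L(\beta)/L(0),\qquad R_k^2=1-L_k/L(0).
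$$
The penalized criterion is
$$
Q(\beta)=\tfrac12L(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|).\tag{1}
$$
We denote it by $Q_0$ for the $L_0$-penalty $\frac12\lambda^2 1_{\{t\neq0\}}$. We denote it by $Q_H$ for the hard-thresholding penalty $\frac12\{\lambda^2-(\lambda-t)_+^2\}$. The latter is the case $a=1$ of the MCP
$$
p_{\lambda,a}(t)=\int_0^t(\lambda-au)_+\,du,\tag{2}
$$
whose maximum concavity is $a$.

The two criteria have the same optimal value. This is essentially known (Soubies, Blanc-Féraud and Aubert, 2015), and we use it in the following form.

**Lemma 1.** *We have $Q_H\le Q_0$. For every $k$, the minima of $Q_H$ and $Q_0$ over $\{\beta:\|\beta\|_0\le k\}$ coincide.*

## 3. Approximation thresholds of thresholded regression

### 3.1. Technical conditions

We measure collinearity as in Zheng, Fan and Lv (2014).

**Definition 1.** The robust spark $M=\mathrm{rspark}_c(X)$ is the least number of nonzero entries in a vector $\delta$ with $\delta^TG\delta<c^2\|\delta\|_2^2$. We put $M=\infty$ if no such vector exists.

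**Condition 1.** The entries of $X$ and $y$, and the parameter $\lambda>0$, are rational. The columns of $X$ have norm $n^{1/2}$, $y\ne0$, and $1\le k\le p$.

**Condition 2.** $M\ge Ck$.

**Condition 3.** $M=\infty$; that is, every eigenvalue of $G$ is at least $c^2$.

Condition 1 fixes the model of computation. Condition 2 allows $p$ to be much larger than $n$, and imposes no upper bound on sparse eigenvalues. Condition 3 implies Condition 2 for every $C$.

Throughout, $c\in(0,1)$ and $A,B,\alpha,a,\kappa$ are fixed rational constants. The constant $C$ and the polynomial bounding the running time may depend on them. A guarantee is called NP-hard if a polynomial-time algorithm that always meets it would imply $\mathrm P=\mathrm{NP}$. Our reductions are deterministic. They also exclude randomized algorithms with success probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.2. Attainable guarantees and their optimality

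**Theorem 1.** *For each task below there are a constant $C$ and a deterministic polynomial-time algorithm that, under Conditions 1 and 2, returns $\widehat\beta$ as stated.*

*(a) (Residual sum of squares). If $A\ge1$, $B>1$ and $AB>c^{-2}$, then*
$$\|\widehat\beta\|_0\le Bk,\qquad L(\widehat\beta)\le AL_k.\tag{3}$$

*(b) (Explained variation). If $B\ge1$, $0<\alpha\le1$ and $\alpha<c^2B$, then*
$$\|\widehat\beta\|_0\le Bk,\qquad R^2(\widehat\beta)\ge\alpha R_k^2.\tag{4}$$

*(c) (Thresholded regression). If $A>1/c$, then $\|\widehat\beta\|_0\le Ak$ and, for both $Q=Q_0$ and $Q=Q_H$,*
$$Q(\widehat\beta)\le A\min_{\|\beta\|_0\le k}Q(\beta).\tag{5}$$

With $A=1$, part (a) matches the best subset fit with no additive error and no logarithmic factor in the model size. Under Condition 3 we may take $k=p$ in part (c), so that (5) refers to the unrestricted global minimum.

With $B=1$, part (b) raises the constant $1-e^{-c^2}$ of Das and Kempe (2011) to $c^2$, which tends to one as the design becomes orthogonal. Their analysis needs the eigenvalue bound only on $2k$ covariates, whereas ours needs it on $Ck$. Their constant is optimal for general weakly submodular functions accessed through a value oracle (Harshaw et al., 2019), so the gain depends on the structure of least squares.

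None of the three thresholds can be improved.

**Theorem 2.** *Let $A,B\ge1$ and $0<\alpha\le1$. On inputs satisfying Conditions 1 and 3:*

*(a) guarantee (3) is NP-hard if $AB<c^{-2}$;*

*(b) guarantee (4) is NP-hard if $\alpha>c^2B$;*

*(c) guarantee (5) is NP-hard if $A<1/c$, for each of $Q_0$ and $Q_H$, with no restriction on $\|\widehat\beta\|_0$.*

The hard designs have full column rank, and $c$ may be arbitrarily close to one. The difficulty is therefore unrelated to identifiability. The next theorem also controls the largest eigenvalue.

**Theorem 3.** *Let $0<\alpha\le1$ and $1\le B<\alpha\kappa/27$. Guarantee (4) is NP-hard on inputs satisfying Condition 1 and $\lambda_{\max}(G)/\lambda_{\min}(G)\le\kappa$.*

Every restricted condition number is at most the full condition number. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method with $o(\kappa)k$ covariates can match the best $k$-variable fit, or even attain half of its $R^2$. This proves the conjecture of Axiotis and Sviridenko (2021), already for least squares. Compared with Lin, Mirrokni and Woodruff (2026), it removes the Small-Set Expansion Hypothesis and replaces $\kappa^{1-\epsilon}$ by a constant multiple of $\kappa$.

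In the other direction, $\lambda_{\max}(G)\ge1$, so Theorem 1(a) matches the best fit for every $B>\kappa$. The optimal inflation of the model size thus lies between $\kappa/27$ and $\kappa$.

Our last theorem concerns the concavity of the penalty.

**Theorem 4.** *Let $c^2<a\le1$, and let $Q$ be the criterion (1) with penalty (2). Under Conditions 1 and 3, finding $\widehat\beta$ with $Q(\widehat\beta)\le A\min_\beta Q(\beta)$ takes polynomial time if $A>\sqrt a/c$. It is NP-hard if $1\le A<\sqrt a/c$.*

For $a\le c^2$ the criterion is convex under Condition 3. Hardness of approximation therefore starts exactly where the eigenvalue bound stops guaranteeing convexity. The optimal factor then grows as the square root of the maximum concavity, and reaches the $L_0$ value at the hard-thresholding penalty.

These results have three limits. We do not decide the boundary cases, or the exact constant in Theorem 3. We do not determine the thresholds when $M/k$ is small. Finally, the lower bounds concern worst-case responses. They are compatible with efficient recovery under a correctly specified sparse model with strong signals.

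## 4. Implementation

Call $(x,z)\in\mathbb R^p\times[0,1]^p$ a *fractional model* if $x_j=0$ whenever $z_j=0$. Define
$$
V(x,z)=\sum_{j:z_j>0}x_j^2(z_j^{-1}-1).
$$
Suppose that each covariate $j$ is included independently with probability $z_j$ and given coefficient $x_j/z_j$. Since $G$ has unit diagonal, the expected loss is $L(x)+V(x,z)$. Under Condition 3, the function $L+c^2V$ is convex. It is the perspective relaxation of subset selection (Frangioni and Gentile, 2006; Pilanci, Wainwright and El Ghaoui, 2015; Dong, Chen and Linderoth, 2015). All of our thresholds come from the gap between the weight $1$ that rounding puts on $V$ and the weight $c^2$ that convexity allows.

**Step 1: averaging.** Under Condition 2 the relaxation need not be convex, but a conditional gradient iteration still works. Fix a rational $\gamma\in(0,c^2)$, and put $\omega=(c^2-\gamma)/3$ and $\mu=\omega/p$. Start from $x=z=0$ and repeat the following two operations.

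1. Let $S$ index the $k$ entries of largest magnitude in $x+c^{-2}n^{-1}X^T(y-Xx)$. Let $w$ equal this vector on $S$ and zero elsewhere.
2. Replace $(x,z)$ by $(1-\mu)(x,z)+\mu(w,1_S)$.

Every iterate is a fractional model with $\sum_jz_j\le k$.

**Lemma 2.** *Suppose that $M\ge(5+2/\omega)k$. Among iterates $0,\dots,T$, the one minimizing $L+\gamma V$ satisfies*
$$
L(x)+\gamma V(x,z)\le L_k+(1-\mu/2)^TL(0).
$$

**Step 2: rounding.** We use a variant of pipage rounding (Ageev and Sviridenko, 2004), which moves mass between two fractional coordinates at a time.

**Lemma 3.** *Given a rational fractional model $(x,z)$, a rational $t\ge1$ and an integer $r\ge1$, one can compute in polynomial time a vector $\widehat\beta$ with*
$$
\|\widehat\beta\|_0\le t\sum_jz_j+r,\qquad L(\widehat\beta)\le L(x)+\frac{1+1/r}{t}V(x,z).
$$

**Step 3: refitting.** We refit by least squares on the support of $\widehat\beta$.

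## 5. Numerical values of the thresholds

Table 1 evaluates the formulas above; no simulation is involved. The gain over the forward selection guarantee is largest when collinearity is mild.

**Table 1.** The forward selection guarantee and the thresholds of Theorems 1 and 2.

| $c^2$ | Forward selection, $1-e^{-c^2}$ | Fraction of $R_k^2$ | Factor for $Q_0,Q_H$ | Size factor to match $L_k$ |
|---|---|---|---|---|
| 0.9 | 0.593 | 0.9 | 1.054 | 1.111 |
| 0.5 | 0.393 | 0.5 | 1.414 | 2 |
| 0.1 | 0.095 | 0.1 | 3.162 | 10 |

## Appendix A. Proofs of main results

### A.1. Proof of Theorem 1

Write $e_T=(1-\mu/2)^TL(0)$. Given $S$, each update in Step 1 is affine with fixed rational coefficients. The bit lengths of the iterates therefore grow at most linearly in $T$.

After Step 3, the numbers $L(\widehat\beta)$, $L_k$ and $L(0)$ are rationals whose bit lengths are bounded by a polynomial in the input size, by Cramer's rule. This bound does not depend on $T$. For a sufficiently large polynomial $T$, any fixed rational linear inequality among these numbers that holds up to $O(e_T)$ therefore holds exactly.

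When $k$ is below a constant, exhaustive search takes polynomial time. We may thus assume that $k$ exceeds any required constant.

**Part 1: residual sum of squares.** Since $ABc^2>1$, we can choose rationals $t\in(1,B)$ and $\gamma<c^2$, and an integer $r$, such that $(1+1/r)/t\le A\gamma$. For large $k$, Lemmas 2 and 3 give $\|\widehat\beta\|_0\le tk+r\le Bk$ and
$$
L(\widehat\beta)\le L(x)+A\gamma V(x,z)\le A(L_k+e_T).
$$
This proves (a).

**Part 2: explained variation.** Suppose that $t\ge1$, $\gamma<c^2$ and $\alpha(1+1/r)/t\le\gamma$. Apply Lemma 3 to $(\alpha x,z)$. Since $L$ is convex and $V(\alpha x,z)=\alpha^2V(x,z)$,
$$
L(\widehat\beta)\le(1-\alpha)L(0)+\alpha\{L(x)+\gamma V(x,z)\}\le(1-\alpha)L(0)+\alpha(L_k+e_T).
$$
We obtain $R^2(\widehat\beta)\ge\alpha R_k^2$ with at most $tk+r$ covariates. If $B>1$, suitable parameters exist with $t\in(1,B)$, and (b) follows.

Now let $B=1$, and choose a rational $\alpha'\in(\alpha,c^2)$. Apply the preceding argument with $\alpha'$, $t=1$ and target size $k-r$. It uses at most $k$ covariates and gives $R^2(\widehat\beta)\ge\alpha'R_{k-r}^2$.

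To compare $R^2_{k-r}$ with $R_k^2$, let $\beta$ attain $L_j$, where $j\le k$. The normal equations give
$$L(0)-L_j=\beta^TG\beta\ge c^2\|\beta\|_2^2.$$
If $\beta$ has $j$ nonzero entries, deleting the smallest one increases $L$ by its square, which is at most $\|\beta\|_2^2/j$. If it has fewer, then $L_{j-1}=L_j$. In both cases $R_{j-1}^2\ge\{1-1/(c^2j)\}R_j^2$. Consequently, for large $k$,
$$
R_{k-r}^2\ge\Big\{1-\frac{r}{c^2(k-r)}\Big\}R_k^2\ge\frac{\alpha}{\alpha'}R_k^2 .
$$

**Part 3: thresholded regression.** Run Part 1 with $B=A$ for each target size $j=1,\dots,k$. Among these outputs and the zero vector, return the one minimizing $Q_0$.

Let $\beta^*$ minimize $Q_0$ over models of size at most $k$. The candidate for $j=\|\beta^*\|_0$ has both loss and penalty at most $A$ times those of $\beta^*$. This proves (5) for $Q_0$, and Lemma 1 gives it for $Q_H$. ∎

### A.2. A hard family of quadratic forms

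All the lower bounds follow from one proposition. Below, $\mathbf 1$ is the vector of ones.

**Proposition 1.** *Fix rationals $\Theta>4$ and $\eta\in(0,1)$, and put $\theta=(1-2\Theta^{-1/2})^{-1}$. Consider inputs consisting of an integer $k\ge\eta^{-2}$ and a rational symmetric $p\times p$ matrix $H$, with $0\preceq H\preceq\Theta I$ and $|H_{jj}-1|\le\eta$ for all $j$. It is NP-hard to distinguish the following cases.*

*Yes: some $\beta\in\{0,1\}^p$ with exactly $k$ ones has $\beta^TH\beta\le\eta k$.*

*No: every $x\in\mathbb R^p$ satisfies*
$$
(\mathbf 1^Tx)^2\le(\theta\|x\|_0+\eta k)\,(x^THx+\eta\|x\|_2^2).\tag{6}
$$

We reduce from smooth label cover. An instance consists of a regular graph $(W,E)$, label sets $[d]$ and $[d']$, and a map $\pi_{e,v}:[d]\to[d']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:W\to[d]$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(\ell_v)=\pi_{e,w}(\ell_w)$. We use the following theorem of Guruswami et al. (2016), which builds on Khot (2002); see also Briët, Regev and Saket (2017).

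**Smooth label cover theorem.** *For every $\zeta>0$ there is an integer $D$ with the following property. For every $\xi>0$ there are $d,d'$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a fraction $\zeta$ of the edges. This holds for instances in which:*

*(i) every fibre $\pi_{e,v}^{-1}(j)$ has at most $D$ elements;*

*(ii) for every vertex $v$ and labels $i\neq i'$, at most a fraction $\xi$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$.*

Call a family of vectors $b_v\in\mathbb R^d$, $v\in W$, *consistent* if
$$
\sum_{i\in\pi_{e,v}^{-1}(j)}b_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(j)}b_{w,i}\qquad\text{for all }e=\{v,w\}\in E,\ j\in[d'].
$$
The use of this subspace, and the decoding argument behind the next lemma, come from Guruswami et al. (2016) and Briët, Regev and Saket (2017). We write $E_v$ for the average over $W$.

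**Lemma 4.** *For all $K,\tau,\epsilon>0$, one can choose $\zeta$ and $\xi$ so that the following holds. If no labeling satisfies more than a fraction $\zeta$ of the edges, then every consistent family with $E_v\|b_v\|_2^2\le K$ has $\|b_v\|_\infty>\tau$ for at most a fraction $\epsilon$ of the vertices.*

Lemma 4 says nothing about the exceptional vertices, and a sparse vector could concentrate on them. Expansion hypotheses are one way to exclude this. Here they are unnecessary, because the left side of (6) involves only a linear statistic. The term $\Pi$ below limits how much any vertex can contribute to it.

*Proof of Proposition 1.*

**Part 1: construction.** Choose an integer $q\ge\Theta/\eta$ and put $\rho=1/q$. Take $\tau\in(0,1)$ with $\theta\tau^2\le\eta\rho/2$. Apply Lemma 4 with this $\tau$, $K=2q/\eta$ and $\epsilon=\eta\rho/4$.

Let $\Omega=[q]^{d_1}$ carry the uniform distribution, where $d_1\ge d$ is a large constant. For $i\le d$ and $\sigma\in\Omega$, define
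$$\phi_i(\sigma)=1_{\{\sigma_i=1\}}-\rho.$$
These variables are independent, with mean zero, variance $\rho(1-\rho)$ and $|\phi_i|\le1$.

Index the coordinates by $W\times\Omega$, so that $p=|W||\Omega|$, and set $k=\rho p$. A vector $x$ is then a family of functions $x_v$ on $\Omega$. Let $P$ be the orthogonal projection onto
$$
\Big\{g:\ g_v=\sum_{i\le d}b_{v,i}\phi_i\ \text{ for a consistent family }(b_v)\Big\}.
$$
Let $\Pi$ replace each $x_v$ by its mean. Then $P\Pi=0$. Define
$$
H=I-P+(\Theta-1)\Pi.
$$
This matrix is rational, is computable in polynomial time, and satisfies $0\preceq H\preceq\Theta I$.

The projection $P$ is dominated by the projection obtained by dropping the consistency equations. Hence $P_{jj}\le2qd/|\Omega|$. Also $\Pi_{jj}=1/|\Omega|$. For large $d_1$ we therefore have $|H_{jj}-1|\le\eta$ and $k\ge\eta^{-2}$.

**Part 2: the Yes case.** Let $\ell$ satisfy every edge, and set $\beta_v=\phi_{\ell_v}+\rho$. This is a zero-one vector with $k$ ones. The family of coordinate vectors $b_v=e_{\ell_v}$ is consistent, so $\beta-\rho\mathbf 1$ lies in the range of $P$. It follows that
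$$\beta^TH\beta=\Theta\rho^2p=\Theta k/q\le\eta k.$$

**Part 3: the No case.** Let $x\ne0$, and scale it so that $x^THx+\eta\|x\|_2^2=p$. Put $g=Px$, with coefficient family $(b_v)$. Writing $E$ for expectation on $\Omega$, define
$$
u_v=Ex_v,\qquad\delta_v=\Pr(x_v\ne0),\qquad h_v=E(x_v-g_v)^2+(\Theta-1)u_v^2.
$$
Then $E_vh_v=x^THx/p\le1$. Since $Eg_v=0$, every vertex satisfies
$$
h_v\ge\Theta u_v^2.\tag{7}
$$
Moreover,
$$\rho(1-\rho)E_v\|b_v\|_2^2=\|g\|_2^2/p\le\|x\|_2^2/p\le1/\eta,$$
so $E_v\|b_v\|_2^2\le K$. By Lemma 4, all but a fraction $\epsilon$ of the vertices have $\|b_v\|_\infty\le\tau$. We claim that each such vertex satisfies
$$
u_v^2\le\theta\delta_v(h_v+\tau^2).\tag{8}
$$

If $\delta_v\ge1/\Theta$, this follows from (7). Suppose that $\delta_v<1/\Theta$, and put $\nu=2\Theta^{-1/2}$. Independence and $E\phi_i^4\le E\phi_i^2$ give
$$
Eg_v^4\le3(Eg_v^2)^2+\tau^2Eg_v^2\le(2Eg_v^2+\tau^2)^2.
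$$
By the Cauchy–Schwarz inequality, $E(g_v^21_{\{x_v\ne0\}})\le\nu(Eg_v^2+\tau^2)$. Therefore
$$
2E(x_vg_v)\le\nu Ex_v^2+\nu^{-1}E(g_v^21_{\{x_v\ne0\}})\le\nu Ex_v^2+Eg_v^2+\tau^2.
$$
This gives $h_v+\tau^2\ge(1-\nu)Ex_v^2$. Since $u_v^2\le\delta_vEx_v^2$ and $\theta=1/(1-\nu)$, inequality (8) follows.

At the exceptional vertices, (7) gives $u_v^2\le h_v+\tau^2$. Let $\delta=E_v\delta_v=\|x\|_0/p$. The Cauchy–Schwarz inequality over the vertices now yields
$$
(E_vu_v)^2\le(\theta\delta+\epsilon)(1+\tau^2)\le\theta\delta+\theta\tau^2+2\epsilon\le\theta\delta+\eta\rho.
$$
Multiplying by $p^2$ gives (6). ∎

### A.3. Proofs of Theorems 2–4

The next lemma lets us specify a regression problem through its loss.

**Lemma 5.** *Let $F$ be a nonnegative quadratic polynomial on $\mathbb R^p$ with rational coefficients, in which each $x_j^2$ has coefficient one. One can compute in polynomial time rational $X$ and $y$ with $F(x)=n^{-1}\|y-Xx\|_2^2$. In particular, the columns of $X$ have norm $n^{1/2}$.*

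**Part 1: the Gram matrix.** Take rationals $0<\eta<\gamma<1$, and an instance $(H,k)$ from Proposition 1. Define
$$
G_0=\Delta+\frac{1-\gamma}{1+\eta}H,
$$
where $\Delta$ is the diagonal matrix that gives $G_0$ unit diagonal. Its entries lie in $[\gamma,\gamma+2\eta]$, so
$$\gamma I\preceq G_0\preceq\Theta I.\tag{9}$$
In the Yes case,
$$
\mathbf 1^T\beta=\|\beta\|_0=k,\qquad\beta^TG_0\beta\le(\gamma+3\eta)k.\tag{10}
$$
In the No case, put $N(x)=\theta\|x\|_0+\eta k$. Using (6) and $(\mathbf 1^Tx)^2\le N(x)\|x\|_2^2$, we get
$$
x^TG_0x\ge(\gamma-\eta)\|x\|_2^2+\frac{1-\gamma}{1+\eta}(x^THx+\eta\|x\|_2^2)\ge(1-2\eta)\frac{(\mathbf 1^Tx)^2}{N(x)}.\tag{11}
$$

For Theorems 2 and 4, we choose $\gamma>c^2$ close to $c^2$ and $\Theta$ large. We then choose $\eta$ small, with $\gamma/(1+\eta)\ge c^2$. Thus $(\gamma,\theta,\eta)$ can be made arbitrarily close to $(c^2,1,0)$.

**Part 2: explained variation.** Apply Lemma 5 to
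$$
L(x)=x^TG_0x-2\,\mathbf 1^Tx+\mathbf 1^TG_0^{-1}\mathbf 1.
$$
In the Yes case, optimizing over multiples of $\beta$ and using (10) gives
$$L(0)-L_k\ge\frac{k}{\gamma+3\eta}.$$
In the No case, (11) shows that every $x$ with $\|x\|_0\le Bk$ satisfies
$$
L(0)-L(x)\le\max_u\Big\{2u-\frac{(1-2\eta)u^2}{N(x)}\Big\}\le\frac{(\theta B+\eta)k}{1-2\eta}.
$$
Evaluating the output of an algorithm that meets (4) therefore distinguishes the two cases whenever
$$
\frac{\alpha}{\gamma+3\eta}>\frac{\theta B+\eta}{1-2\eta}.\tag{12}
$$
If $\alpha>c^2B$, the parameters can be chosen to satisfy (12). Condition 3 holds by (9). This proves Theorem 2(b).

For Theorem 3, take instead $\Theta=9$, so that $\theta=3$, and $\gamma=9/\kappa<1$. By (9), the condition number is at most $\kappa$. Since $27B<\alpha\kappa$, inequality (12) holds for small $\eta$.

**Part 3: residual sum of squares.** Put $w=1/(\eta k)$, which is at most $\eta$. Apply Lemma 5 to
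$$
L(x)=\frac{x^TG_0x+w(\mathbf 1^Tx-k)^2}{1+w}.\tag{13}
$$
The Gram matrix has unit diagonal, and its eigenvalues are at least $\gamma/(1+\eta)\ge c^2$. In the Yes case, $L_k\le L(\beta)\le(\gamma+3\eta)k$.

For $s_1,s_2>0$ we have $\min_u\{u^2/s_1+(u-k)^2/s_2\}=k^2/(s_1+s_2)$. Together with (11), this shows that in the No case
$$
L(x)\ge\frac{1-2\eta}{1+\eta}\cdot\frac{k^2}{\theta\|x\|_0+2\eta k}\qquad\text{for all }x.\tag{14}
$$
For $\|x\|_0\le Bk$, this bound is at least $k/B$ in the limit of the parameters. In the Yes case, an algorithm meeting (3) returns a loss of at most $A(\gamma+3\eta)k$, whose limit is $Ac^2k$. If $ABc^2<1$, suitable fixed parameters separate the two cases. This proves Theorem 2(a).

**Part 4: penalized criteria.** Keep the loss (13), and write $m=\theta\|x\|_0+2\eta k$. In the No case, (14) and the arithmetic–geometric mean inequality give
$$
2Q_0(x)\ge\frac{1-2\eta}{1+\eta}\frac{k^2}{m}+\frac{\lambda^2(m-2\eta k)}{\theta}
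\ge\Big[2\lambda\Big\{\frac{1-2\eta}{(1+\eta)\theta}\Big\}^{1/2}-2\eta\lambda^2\Big]k.\tag{15}
$$
By Lemma 1, applied with model size $p$, the last bound also holds for $2Q_H(x)$. It then holds for every MCP with $a\le1$, because $p_{\lambda,a}\ge p_{\lambda,1}$.

In the Yes case, the bound $p_{\lambda,a}\le\lambda^2/(2a)$ gives
$$
2Q(\beta)\le(\gamma+3\eta+\lambda^2/a)k.\tag{16}
$$
The same inequality holds for $Q_0$ with $a=1$.

Take a rational $\lambda$ close to $c\sqrt a$. The ratio of the bound in (15) to the bound in (16) can then be made arbitrarily close to $2c\sqrt a/(2c^2)=\sqrt a/c$. This proves Theorem 2(c) and the lower bound in Theorem 4.

**Part 5: the upper bound in Theorem 4.** Let $A>\sqrt a/c$, and consider
$$
F(\beta)=\tfrac12L(\beta)+\sum_jp_{\lambda,a}(|\beta_j|/A).
$$
The penalty is nondecreasing, concave and zero at zero, so $F\le Q\le AF$. A minimizer $\widehat\beta$ of $F$ therefore satisfies $Q(\widehat\beta)\le A\min Q$.

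By Condition 3, $\frac12L(\beta)-\frac12c^2\|\beta\|_2^2$ is convex. Since $a/A^2<c^2$, the function $t\mapsto p_{\lambda,a}(|t|/A)+c^2t^2/2$ is convex and piecewise quadratic. Minimizing $F$ is thus a rational convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). ∎

## Appendix B. Proofs of lemmas

### B.1. Proof of Lemma 1

The hard-thresholding penalty is at most the $L_0$-penalty, with equality at zero and on $[\lambda,\infty)$.

Suppose that $0<|\beta_j|<\lambda$. As functions of $\beta_j$ between $0$ and $\lambda\,\mathrm{sgn}(\beta_j)$, the term $L/2$ has second derivative $1$ and the penalty has second derivative $-1$. So $Q_H$ is affine there, and moving $\beta_j$ to one of the two endpoints does not increase it. After all such coordinates have been moved, $Q_H=Q_0$ and the support has not grown. ∎

### B.2. Proof of Lemma 2

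**Part 1: a consequence of the robust spark.** Let $J=G-c^2I$. Take a set $S_0$ and an integer $m\ge1$ with $|S_0|+m<M$. We show that
$$
h^TJh\ge-\|h_{S_0^c}\|_1^2/m\qquad\text{for all }h.\tag{17}
$$
The argument is Maurey's sampling method, as used by Oliveira (2016) and Lecué and Mendelson (2017).

Put $g=h_{S_0^c}$, padded with zeros, and $\Lambda=\|g\|_1$. The case $\Lambda=0$ is immediate. Otherwise, let $Y_1,\dots,Y_m$ be independent, each equal to $\Lambda\,\mathrm{sgn}(g_j)e_j$ with probability $|g_j|/\Lambda$. The vector $Z=h-g+m^{-1}\sum_iY_i$ has mean $h$ and fewer than $M$ nonzero entries. Hence
$$
0\le E(Z^TJZ)=h^TJh+\frac{(1-c^2)\Lambda^2-g^TJg}{m}.
$$
Since $-g^TJg\le c^2\|g\|_2^2\le c^2\Lambda^2$, inequality (17) follows.

Now let $(x,z)$ be an iterate, let $\beta^*$ attain $L_k$, and put $h=\beta^*-x$. The set $S_0=\mathrm{supp}(\beta^*)\cup\{j:z_j>1/2\}$ has at most $3k$ elements. With the convention $0/0=0$,
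$$
\|h_{S_0^c}\|_1^2\le\Big(\sum_jz_j\Big)\sum_{j\notin S_0}\frac{x_j^2}{z_j}\le2kV(x,z).
$$
For $m=\lceil2k/\omega\rceil$ we have $3k+m<M$, so (17) gives
$$h^TJh\ge-\omega V(x,z).\tag{18}$$

**Part 2: progress of one step.** The vector $w$ minimizes
$$
f(u)=L(x)+\nabla L(x)^T(u-x)+c^2\|u-x\|_2^2
$$
over $\|u\|_0\le k$. By (18),
$$
f(w)\le f(\beta^*)=L_k-h^TJh\le L_k+\omega V(x,z).\tag{19}
$$
Let $(x^+,z^+)$ be the next iterate. Since $\lambda_{\max}(G)\le\mathrm{tr}(G)=p$ and $\mu p=\omega$,
$$
L(x^+)\le L(x)+\mu\nabla L(x)^T(w-x)+\mu\omega\|w-x\|_2^2.
$$
Joint convexity of $x_j^2/z_j$ gives
$$\sum_j(x_j^+)^2/z_j^+\le(1-\mu)\sum_jx_j^2/z_j+\mu\|w\|_2^2.$$
Subtracting the identity $\|x^+\|_2^2=(1-\mu)\|x\|_2^2+\mu\|w\|_2^2-\mu(1-\mu)\|w-x\|_2^2$, we obtain
$$
V(x^+,z^+)\le(1-\mu)V(x,z)+\mu\|w-x\|_2^2.
$$
Define $\Phi=L+(c^2-\omega)V-L_k$. The bounds on $L(x^+)$ and $V(x^+,z^+)$, together with (19), give
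$$
\Phi^+\le(1-\mu)\Phi+\mu\{f(w)-L_k\}\le(1-\mu)\Phi+\mu\omega V.
$$

Note that $L+\gamma V-L_k=\Phi-2\omega V$. If this is nonpositive at one of the iterates $0,\dots,T$, the lemma holds. Otherwise $\omega V<\Phi/2$ at each of them, so $\Phi^+\le(1-\mu/2)\Phi$. The initial value of $\Phi$ is at most $L(0)$, and the last iterate satisfies the stated bound. ∎

### B.3. Proof of Lemma 3

Put $z_j'=\min(1,tz_j)$. Then $\sum_jz'_j\le t\sum_jz_j$ and $V(x,z')\le V(x,z)/t$. Let $u_j=x_j/z_j'$, with $u_j=0$ if $z_j'=0$. For $s\in[0,1]^p$, define
$$
F(s)=L(u\circ s)+(1+1/r)\sum_ju_j^2s_j(1-s_j),
$$
where $\circ$ is the entrywise product. Start at $s=z'$, where $F=L(x)+(1+1/r)V(x,z')$.

Suppose that $r+1$ coordinates of $s$ lie in $(0,1)$. Take the corresponding columns of $n^{-1/2}X$, and change the sign of those with $u_j<0$. The sum of these $r+1$ unit vectors has nonnegative squared norm. So some pair $i,j$ of them has inner product at least $-1/r$, which gives $u_iu_jG_{ij}\ge-|u_iu_j|/r$. Along the direction $e_i-e_j$, the quadratic coefficient of $F$ is
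$$
-2u_iu_jG_{ij}-(u_i^2+u_j^2)/r\le0.
$$
We can therefore move to one end of the feasible segment without increasing $F$. This preserves $\sum_js_j$ and makes at least one more coordinate equal to zero or one.

After at most $p$ moves, at most $r$ coordinates remain fractional. The vector $\widehat\beta=u\circ s$ has at most $\sum_jz_j'+r$ nonzero entries, and $L(\widehat\beta)\le F(s)\le F(z')$. The moves preserve a common denominator of $s$, so the running time is polynomial. ∎

### B.4. Proof of Lemma 4

Set $K_1=8K/\epsilon$ and $\zeta=(\epsilon/2)\{\tau^2/(4K_1)\}^2$. This fixes $D$. Next choose $\xi$ so that $\xi(16D^2K_1/\tau^2)^2\le\epsilon/8$.

Suppose that more than a fraction $\epsilon$ of the vertices have $\|b_v\|_\infty>\tau$. Call $v$ *moderate* if $\|b_v\|_2^2\le K_1$. By Markov's inequality, all but a fraction $\epsilon/8$ of the vertices are moderate. For a moderate $v$, the set
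$$J_v=\{i:|b_{v,i}|>\tau/(4D)\}$$
has at most $16D^2K_1/\tau^2$ elements. By property (ii), $\pi_{e,v}$ is injective on $J_v$ for all but a fraction $\epsilon/8$ of the edges at $v$.

Choose a uniformly random oriented edge $e=(v,w)$. By regularity, each endpoint is uniform on $W$. So with probability greater than $\epsilon/2$, all of the following hold:

- $\|b_v\|_\infty>\tau$;
- both endpoints are moderate;
- $\pi_{e,v}$ is injective on $J_v$, and $\pi_{e,w}$ is injective on $J_w$.

Fix such an edge, and take $i$ with $|b_{v,i}|>\tau$. The other labels in its fibre lie outside $J_v$, so they contribute at most $\tau/4$ in absolute value. The sum over this fibre therefore exceeds $3\tau/4$ in absolute value. By consistency, so does the sum over the matching fibre at $w$.

That fibre contains at most one element of $J_w$, and its elements outside $J_w$ contribute at most $\tau/4$. Hence it contains a label $i'$ with $|b_{w,i'}|>\tau/2$.

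Now label each vertex independently and uniformly from $\{i:|b_{v,i}|>\tau/2\}$, or arbitrarily if this set is empty. At a moderate vertex the set has at most $4K_1/\tau^2$ elements. The expected fraction of satisfied edges thus exceeds $\zeta$, a contradiction. ∎

### B.5. Proof of Lemma 5

Write $F(x)=(x^T,-1)\,\Sigma\,(x^T,-1)^T$ with $\Sigma$ rational and symmetric. Since $F\ge0$, scaling and continuity show that $\Sigma$ is positive semidefinite. Symmetric Gaussian elimination gives $\Sigma=\sum_is_il_il_i^T$, with rational vectors $l_i$ and positive rationals $s_i$.

For positive integers $u,v$ we have $u/v=uv/v^2$. Each power of two in the binary expansion of $uv$ is a square or a sum of two squares. Each $s_i$ is therefore a sum of polynomially many rational squares. Thus $\Sigma=Z^TZ$ for a rational matrix $Z$ with polynomially many rows, say $n_0$.

Set $n=n_0^2$, and let $(X,y)$ be $n_0Z$ padded with zero rows to have $n$ rows. ∎
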